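\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{asuREG}{Assumption REG}
\newtheorem*{asuML}{Assumption ML}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Bsc}{\mathcal{B}}
\newcommand{\Rsc}{\mathcal{R}}
\newcommand{\Qsc}{\mathcal{Q}}
\newcommand{\Gsc}{\mathcal{G}}
\newcommand{\Nsc}{\mathcal{N}}
\newcommand{\Tsc}{\mathcal{T}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\trans}{^{\intercal}}
\DeclareMathOperator{\expit}{expit}

\begin{document}
\title{Double/Debiased Machine Learning from Regressions on the Covariates:\\ A Classification of Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
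\noindent
In the partially linear model, double machine learning needs only two regressions on the covariates. Its logistic counterpart has been handled by learning the full outcome model and then refitting. We ask what can be achieved, for a given link and a continuous exposure, from finitely many fixed blackbox regressions on the covariates, each with root mean squared error $\epsilon$. We answer this for all increasing analytic links. Exactly three minimax rates occur. The rate is $n^{-1/2}+\epsilon^2$ when the inverse link is rational. It is $\epsilon$ for an explicit class of exponential type, which contains the logit and the log link. For every other link, including the probit and the complementary log-log, the minimax error stays bounded away from zero even when the regressions are known exactly. In the middle class, one refit at a pilot estimate restores the optimal rate $n^{-1/2}+\epsilon^2$; for the logit this takes two regressions and no full outcome model. Among links given by symmetric analytic distribution functions, only the logit allows uniformly consistent estimation.
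\end{abstract}

\section{Introduction}

We observe $n$ independent copies $(Y_i,A_i,X_i)$ of an outcome $Y\in\{0,1\}$, a continuous exposure $A\in[0,1]$ and covariates $X\in\R^p$, which follow
\begin{equation}
\mathbb{P}(Y=1\mid A,X)=\mu\{\beta_0A+r_0(X)\}.
\label{model}
\end{equation}
Here $\mu$ is a known inverse link, $r_0$ is unknown, and $\beta_0$ is the target. The choice $\mu=\expit$ gives the logistic partially linear model studied by Liu, Zhang and Zhou (2020). Like them, we suppose that dependence on $X$ is learned by a blackbox algorithm for conditional means.

For the identity link it is enough to regress $Y$ and $A$ on $X$ (Robinson, 1988). If both regressions have error $\epsilon$, the double machine learning (DML) estimator has error $n^{-1/2}+\epsilon^2$ (Chernozhukov et al., 2018). For the logit, Liu et al.\ use the doubly robust score of Tan (2019), which with their choice of weight is
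\begin{equation}
h(\beta,\pi,m)=e^{-\beta AY}\{Y-\pi(X)\}\{A-m(X)\}.
\label{score}
\end{equation}
The true nuisance functions are $m_0(x)=\E(A\mid Y=0,X=x)$ and $\pi_0=\expit(r_0)$. The first is a regression on $X$ that can be specified without knowing $\beta_0$, but the second is not. Liu et al.\ therefore introduce full model refitting (FMR), which starts by learning the whole surface $\mathbb{P}(Y=1\mid A,X)$. This raises two questions. Could a better choice of regressions on $X$ make refitting unnecessary? And does $m_0$ have a counterpart for other links, such as the probit?

We answer both by finding, for every increasing analytic link, the best rate that a fixed finite list of regressions on $X$ can deliver. The responses and subsample weights may be arbitrary bounded measurable functions of $(Y,A)$ and of earlier fitted values. The estimator may use the fits and the data in any way. The best rate is
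\[
n^{-1/2}+\epsilon^2\ \text{ if $\mu$ is rational};\qquad
\epsilon\ \text{ if $\mu$ is not rational but }\ \mu(t)=\frac{q_0(t)-\alpha_0e^{\lambda t}}{\alpha_1e^{\lambda t}-q_1(t)};\qquad
1\ \text{ otherwise},
\]
where $q_0,q_1$ are polynomials and $\alpha_0,\alpha_1,\lambda$ are constants. Thus no such list removes the first order bias for the logit, and none is even uniformly consistent for the probit. For all links in the middle class, one refit restores the DML rate.

Earlier positive results treat particular links. Robins and Rotnitzky (2001) gave doubly robust estimators based on $\E(A\mid X)$ for the identity and log links. That nuisance function does not serve for the logit, for which Chen (2007) and Tchetgen Tchetgen et al.\ (2010) used the density of $A$ given $X$ and $Y=0$. Tan (2019) reduced this density to $m_0$. The failure of one nuisance function thus says little about another, and our lower bounds have to cover all choices at once. Methods for a general link, such as that of Vansteelandt and Dukes (2022), regress on $(A,X)$, as FMR does. Our refitting step is an instance of the localization idea of Kallus, Mao and Uehara (2024), who learn an estimand-dependent nuisance function at a pilot estimate. We determine when such a pilot is needed and when fixed regressions can supply it.

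Our minimax formulation is the structure-agnostic one of Balakrishnan, Kennedy and Wasserman (2023). It was developed for general functionals by Jin and Syrgkanis (2025) and for the partially linear model by Jin, Mackey and Syrgkanis (2025). Gu et al.\ (2026), Gu (2026) and Hu and Simchi-Levi (2026) refine it by separating approximation error from stochastic error. The lower bounds in these papers concern specified nuisance functions, and our bound of order $\epsilon^2$ is of their kind. The bounds of order $\epsilon$ and $1$, and the classification, are new to our knowledge. They rest on two algebraic lemmas, which turn a relation among arbitrary measurable responses into a functional equation for $\mu$ and then solve that equation.

Section \ref{sec:plan} defines regression plans and the three types of link. Section \ref{sec:method} constructs the estimators, and Section \ref{sec:thm} states the results. All proofs are in the Appendix.

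\section{Regression plans and types of link}\label{sec:plan}

A \emph{plan} $\Gsc$ is a finite list of Borel weights $w_j(y,a;\eta_{<j})\in[0,1]$ and responses $g_j(y,a;\eta_{<j})\in[-1,1]$, $j=1,\ldots,J$, where $\eta_{<j}\in\R^{j-1}$. The list does not change with $n$ or $\epsilon$. At step $j$ the learner returns an estimate $\widehat\eta_j(\cdot)$ of the target
\begin{equation}
x\mapsto\frac{\E(w_jg_j\mid X=x)}{\E(w_j\mid X=x)},
\label{target}
\end{equation}
where $w_j,g_j$ are evaluated at $(Y,A;\widehat\eta_{<j}(x))$ and $0/0=0$. For example, $w=1-y$ and $g=a$ give $m_0$. Regressions of residuals, such as $\{A-\widehat m(X)\}^2$, are also covered.

We say that $\mu$ is of \emph{type I} if it is a rational function. It is of \emph{type II} if it is not rational and
\begin{equation}
\{\alpha_1\mu(t)+\alpha_0\}e^{\lambda t}=q_1(t)\mu(t)+q_0(t)
\label{typeII}
\end{equation}
for some complex constants $\lambda\neq0$, $(\alpha_0,\alpha_1)\neq(0,0)$ and complex polynomials $q_0,q_1$. All other links are of \emph{type III}. The identity and reciprocal links are of type I. The logit and log links are of type II, since they satisfy $(1-\mu)e^t=\mu$ and $\mu e^{-t}=1$, respectively. So are $\mu=\tan$ and the link with odds $e^t/(2+t^2)$.

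Fix compact intervals $\Bsc,\Rsc$ with nonempty interiors and a constant $L>1$. Write $Q_{\beta,r,f}$ for the law of $(Y,A)$ under which $A$ has density $f$ and $\mathbb{P}(Y=1\mid A)=\mu(\beta A+r)$. Put $\vartheta=(\beta,r)\trans$ and
\[
\Qsc=\{Q_{\beta,r,f}:\ \beta\in\Bsc,\ r\in\Rsc,\ 1/L\le f\le L\text{ on }[0,1]\}.
\]

\section{Method}\label{sec:method}

The general constructions start from the \emph{moment plan} of order $K$, which regresses $A^k$ and $YA^k$, $0\le k\le K$, on $X$ with unit weights. Let $\eta(Q)$ be the vector of these moments under $Q$. Fix a finite subset of $\Qsc$ whose moment vectors form an $\epsilon$-net of $\eta(\Qsc)$. Let $\bar Q_x$ be a member whose moment vector is nearest to $\widehat\eta(x)$, and let $\bar\vartheta(x)=(\bar\beta(x),\bar r(x))\trans$ be its parameters. We write $\Pn$ for the average over the sample, or half sample, in use.

\subsection{Rational link realization}

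Let $\mu=N/M$ with coprime real polynomials of degree at most $d$, signed so that $M>0$ on the domain of $\mu$. Take $K=d+1$ and define
\[
\psi_\vartheta(Y,A)=\{YM(\beta A+r)-N(\beta A+r)\}(A,1)\trans,\qquad
\Sigma(x)=-\E_{\bar Q_x}\partial_\vartheta\psi_\vartheta\big|_{\vartheta=\bar\vartheta(x)}.
\]
The estimator $\widehat\beta_{\rm I}$ is the first coordinate of $\Pn\{\bar\vartheta(X)+\Sigma(X)^{-1}\psi_{\bar\vartheta(X)}(Y,A)\}$.

\subsection{Exponential link realization}\label{sec:II}

Let $\mu$ be of type II, and let $d$ be the larger of the degrees of $q_0$ and $q_1$. Put $Z=\alpha_1Y+\alpha_0$ and $\Phi=(A^k,YA^k)_{0\le k\le d}$. Define the coefficient vector $\gamma(\vartheta)$ by
\[
\gamma(\vartheta)\trans\Phi=e^{-\lambda r}\{q_1(\beta A+r)Y+q_0(\beta A+r)\}.
\]
Under $Q_{\beta,r,f}$, equation (\ref{typeII}) gives
\begin{equation}
\E\{Ze^{\lambda\beta A}-\gamma(\vartheta)\trans\Phi\mid A\}=0.
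\label{cmr}
\end{equation}
An instrument orthogonal to $\Phi$ therefore removes $r$, as $A-m_0(X)$ does in (\ref{score}). Let $\omega_x$ be the complex polynomial of degree at most $K_0$, with least coefficient norm, such that
\begin{equation}
\E_{\bar Q_x}\{\omega_x(A)\Phi\}=0,\qquad
\lambda\,\E_{\bar Q_x}\{\omega_x(A)A\,\gamma(\bar\vartheta(x))\trans\Phi\}=1.
\label{instr}
\end{equation}
Given a bias correction $\kappa$, we minimize over $b\in\Bsc$ the criterion
\begin{equation}
\big|\Pn\{\omega_X(A)Ze^{\lambda bA}\}-\kappa\big|+\big(|b-\Pn\bar\beta(X)|-\delta\big)_+ .
\label{crit}
\end{equation}
The second term excludes distant roots. The constants $K_0,\delta,K$ depend only on $\mu,\Bsc,\Rsc,L$ and are chosen in Appendix \ref{app:upper}. Taking $\kappa=0$ defines $\widehat\beta_{\rm II}$.

To refit, let $\widetilde\beta$ be $\widehat\beta_{\rm II}$ computed on the first half of the sample. Put $\Xi=(1,A,\ldots,A^{K_0})\trans$ and $H(Q)=\E_Q(\Xi\Phi\trans)$. Regress the rescaled real and imaginary parts of $\Xi Ze^{\lambda\widetilde\beta A}$ on $X$, which gives an estimate $\widehat\zeta(x)$ of its conditional mean. Let $\widehat\gamma(x)$ be the least squares solution of $H(\bar Q_x)\gamma=\widehat\zeta(x)$, projected onto a fixed ball containing $\gamma(\Bsc\times\Rsc)$. The refitted estimator $\widehat\beta_{\rm RF}$ minimizes (\ref{crit}) on the second half, with $\kappa=\Pn\{\omega_X(A)\widehat\gamma(X)\trans\Phi\}$.

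\subsection{Logistic realization with two regressions}\label{sec:logit}

For the logit the construction simplifies. Let $B=\max_{b\in\Bsc}|b|$.
\begin{enumerate}
\item Regress $A$ on $X$ among the observations with $Y=0$. Truncate the fit $\widehat m$ to $[0,1]$.
\item On the first half of the sample, let $\widetilde\beta$ minimize $|\Pn h(b,0,\widehat m)|$ over $\Bsc$.
\item Regress $Y$ on $X$ with weight $e^{-\widetilde\beta AY-B}$. Truncate the fit $\widehat\pi$ to $\expit(\Rsc)$.
\item On the second half, minimize $|\Pn h(b,\widehat\pi,\widehat m)|$ over $\Bsc$.
\end{enumerate}
The weight in step 3 cancels the exposure effect, so that an ordinary classifier learns $\pi_0$. Exchanging the halves and averaging the two results gives the cross-fitted estimator $\widehat\beta_{\rm L}$.

\section{Asymptotic analysis}\label{sec:thm}

Positive constants $c,C$ may depend on $\mu,\Bsc,\Rsc,L$ and the plan, but not on $n$, $\epsilon$ or the distribution $P$ of the data. We take $n$ even, and write $\|\cdot\|_{P,2}$ for the $L_2(P)$ norm.

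\begin{asuREG}[Regularity of the model]
The function $\mu$ is real analytic, with $0<\mu<1$ and $\mu'>0$, on an open interval $\Tsc$ containing $\{\beta a+r:\beta\in\Bsc,a\in[0,1],r\in\Rsc\}$. Model (\ref{model}) holds, and the law $Q_x$ of $(Y,A)$ given $X=x$ lies in $\Qsc$ for every $x$. Also $0\notin\Bsc$.
\end{asuREG}

\begin{asuML}[Accuracy of the learner]
Every output of the learner is within $\epsilon$ of its target in $\|\cdot\|_{P,2}$. The learner is trained on separate data, on which we condition, so an output depends on the sample only through the task submitted.
\end{asuML}

\begin{remark}
The condition $0\notin\Bsc$ serves to solve (\ref{instr}) for a general link of type II. It is not needed for the lower bounds in Theorems \ref{thm:1} and \ref{thm:2}, for type I, or for the logistic estimator of Section \ref{sec:logit}.
\end{remark}

The \emph{risk} of an estimator is the supremum of $\E|\widehat\beta-\beta_0|$ over all distributions and outputs allowed by these assumptions. Let $\risk(\Gsc;n,\epsilon)$ be the infimum of the risk over all estimators based on the sample and the outputs of the plan $\Gsc$.

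\subsection{Estimation without refitting}

Theorem \ref{thm:1} is our main result. Its lower bounds are proved in Appendix \ref{app:lower} and its upper bounds in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:1}
Let Assumptions REG and ML hold, with $n^{-1/2}\le\epsilon\le1$.
\begin{itemize}
\item[(a)] If $\mu$ is of type I, then $\risk(\Gsc;n,\epsilon)\ge c(n^{-1/2}+\epsilon^2)$ for every plan, and $\widehat\beta_{\rm I}$ has risk at most $C(n^{-1/2}+\epsilon^2)$.
\item[(b)] If $\mu$ is of type II, then $\risk(\Gsc;n,\epsilon)\ge c\epsilon$ for every plan, and $\widehat\beta_{\rm II}$ has risk at most $C\epsilon$.
\item[(c)] If $\mu$ is of type III, then $\risk(\Gsc;n,\epsilon)\ge\risk(\Gsc;n,0)\ge c$ for every plan.
\end{itemize}
\end{theorem}

For the logit, a fixed plan therefore reaches the parametric rate only if the learner itself does. The next two results, proved in Appendix \ref{app:links}, show how special the logit and the single regression $m_0$ are.

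\begin{corollary}\label{cor:1}
Let $\mu$ be an analytic distribution function on $\R$ with $\mu'>0$ and $\mu(-t)=1-\mu(t)$. Then $\mu$ is of type III unless $\mu(t)=\expit(\lambda t)$ for some $\lambda>0$. In particular the probit and Cauchy links are of type III. The complementary log-log link is also of type III.
\end{corollary}

\begin{prop}\label{prop:1}
Under Assumptions REG and ML, suppose that $\inf_n\risk(\Gsc;n,0)=0$ for a plan with $J=1$. Then $\mu'$ is a polynomial in $\mu$ of degree at most two.
\end{prop}

This differential equation is the one satisfied by the canonical inverse links of the exponential families with quadratic variance function (Morris, 1982). The identity, log and logit links all satisfy it.

\begin{remark}
The constants in the lower bounds depend on the plan. For any link, enough moments make the error smaller than any given positive number for small $\epsilon$; see (\ref{crude}). Part (c) says that no single plan drives it to zero. Parts (b) and (c) do not cover regressions on $(A,X)$ as in FMR, tasks that depend directly on $x$ or on the sample, or tasks that change with $n$, such as shrinking windows in $A$.
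\end{remark}

\subsection{Estimation with refitting}

\begin{theorem}\label{thm:2}
Let Assumptions REG and ML hold, with $n^{-1/2}\le\epsilon\le1$. If $\mu$ is of type II, then $\widehat\beta_{\rm RF}$ has risk at most $C(n^{-1/2}+\epsilon^2)$. For any link, every procedure has risk at least $c(n^{-1/2}+\epsilon^2)$, even if it requests any number of regressions on $X$ and chooses them from the data.
\end{theorem}

Hence, whenever some plan gives uniform consistency, at most one refit gives the optimal rate. For the logit we also obtain the limit distribution, proved in Appendix \ref{app:logit}.

\begin{theorem}\label{thm:3}
Let $\mu=\expit$, $I_0=\E[\{1-\pi_0(X)\}Ye^{-\beta_0A}A\{A-m_0(X)\}]$ and $\sigma_0^2=I_0^{-2}\E h^2(\beta_0,\pi_0,m_0)$. Under Assumptions REG and ML, with $0\in\Bsc$ allowed, $\widehat\beta_{\rm L}$ has risk at most $C(n^{-1/2}+\epsilon^2)$. If $P$ is fixed, $\beta_0$ is interior to $\Bsc$ and $\epsilon=o(n^{-1/4})$, then $\sqrt n(\widehat\beta_{\rm L}-\beta_0)$ converges weakly to ${\rm N}(0,\sigma_0^2)$.
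\end{theorem}

This is the limit that Liu et al.\ (2020, Theorem 2) obtain with FMR. Here it is reached without learning $\mathbb{P}(Y=1\mid A,X)$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. \emph{Biometrics} 63, 413--421.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
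\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\item Kallus, N., Mao, X. and Uehara, M. (2024). Localized debiased machine learning: Efficient inference on quantile treatment effects and beyond. \emph{Journal of Machine Learning Research} 25. arXiv:1912.12945.
\item Liu, M., Zhang, Y. and Zhou, D. (2020). Double/debiased machine learning for logistic partially linear model. arXiv:2009.14461.
\item Morris, C. N. (1982). Natural exponential families with quadratic variance functions. \emph{Annals of Statistics} 10, 65--80.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.
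\item Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: Some questions and an answer''. \emph{Statistica Sinica} 11, 920--936.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
\item Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.
\item Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika} 97, 171--180.
\item Umehara, M. (1988). Diastases and real analytic functions on complex manifolds. \emph{Journal of the Mathematical Society of Japan} 40, 519--539.
\item Vansteelandt, S. and Dukes, O. (2022). Assumption-lean inference for generalised linear model parameters. \emph{Journal of the Royal Statistical Society B} 84, 657--685.
\end{list}}

\appendix
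\section*{Appendix}

Shifting the argument of $\mu$ does not change its type, so we assume that $0$ is interior to $\Rsc$. We write $L^\infty=L^\infty[0,1]$. Identities between its elements hold almost everywhere.

\section{Two algebraic lemmas}\label{app:alg}

The first lemma replaces arbitrary measurable coefficients by polynomials. It is related to Umehara's (1988) theorem that the exponential of a nonconstant finite-rank analytic kernel is not a ratio of such kernels.

\begin{lemma}\label{lem:poly}
For each finite-dimensional subspace $U\subset L^\infty$ there is an integer $D(U)$ with the following property. Let $F$ be a matrix of real analytic functions, with $l$ columns, on an open interval $I\ni0$. Suppose that for each $\beta$ in a nonempty open interval $\Nsc\subset I$, the equation $F(\beta a)u(a)=0$ has a nonzero solution $u\in U^l$. Then $F(x)\varpi(x)=0$ on $I$ for a nonzero vector $\varpi$ of polynomials of degree at most $D(U)$.
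\end{lemma}

\begin{proof}
The $\R[a]$-submodule of $L^\infty$ generated by $U$ is finitely generated. It is torsion-free, because a nonzero polynomial has finitely many zeros. Hence it is free. Fix a basis, and let $D=D(U)$ bound the degrees of the coordinates of all elements of $U$.

Let $G(\beta)$ be the matrix of the quadratic form $u\mapsto\int_0^1|F(\beta a)u(a)|^2da$ on $U^l$. It is analytic on $I$ and singular on $\Nsc$, so $\det G\equiv0$. Thus $G$ has a nonzero null vector over the field of meromorphic germs at $0$. Multiplying it by a suitable integer power of $\beta$ gives a convergent series $u_\beta=\sum_{j\ge0}\beta^ju_j$, with $u_j\in U^l$ and $u_0\ne0$, such that $F(\beta a)u_\beta(a)=0$ for all small $\beta$. Write $F(x)=\sum_iF_ix^i$ and compare powers of $\beta$:
\[
\sum_{i+j=k}F_i\,a^iu_j(a)=0\qquad(k\ge0).
\]
Choose a coordinate map $\ell$ of the free module, applied entrywise, with $\ell(u_0)\neq0$. Write $\ell(u_j)=\sum_sc_{j,s}a^s$, where $c_{j,s}=0$ for $s>D$, and choose $s_0$ with $c_{0,s_0}\ne0$. Apply the $\R[a]$-linear map $\ell$ to the last display and take the coefficient of $a^{k+s_0}$. This gives $\sum_{i+j=k}F_ic_{j,j+s_0}=0$ for all $k$. So $\varpi(x)=\sum_jc_{j,j+s_0}x^j$ satisfies $F\varpi=0$ near $0$, and hence on $I$.
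\end{proof}

The second lemma solves the resulting functional equation. Its last step is the classical argument for equations of Levi-Civita type.

\begin{lemma}\label{lem:fe}
Let $\mu$ be non-rational, $D\ge0$ and $\rho>0$, with $(-\rho,\rho)\subset\Rsc$. Suppose that for each nonempty finite $S\subset(-\rho,\rho)\setminus\{0\}$ there are polynomials $(u_r,v_r)_{r\in S}$ of degree at most $D$, not all zero, for which
\begin{equation}
x\mapsto\frac{u_r(x)\mu(x+r)+v_r(x)}{\mu(x+r)-\mu(x)}
\label{ratio}
\end{equation}
is the same function for all $r\in S$. Then $\mu$ is of type II.
\end{lemma}

\begin{proof}
Shrink $\rho$ so that $[-2\rho,2\rho]\subset\Tsc$. For fixed $r$, the functions (\ref{ratio}) form a finite-dimensional space $E_r$ of analytic functions on $(-\rho,\rho)$. A nonzero pair $(u_r,v_r)$ gives a nonzero function, because $\mu$ is not rational. So all finite intersections of the $E_r$ are nonzero. One of least dimension is contained in every $E_r$. Let $\phi_0\neq0$ belong to it, and put $\chi_0=\mu\phi_0$.

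Let $V$ be the space of functions $q_1\mu+q_0$ on $I_*=(-\rho/2,\rho/2)$, with complex polynomials $q_0,q_1$ of degree at most $D$. Clear the denominator in (\ref{ratio}) and substitute $x=t-r$. This shows that
\[
t\mapsto\mu(t)\phi_0(t-r)-\chi_0(t-r)
\]
lies in $V$ for all $r\in I_*$, the case $r=0$ being trivial. As $V$ is finite-dimensional, the derivatives in $r$ also lie in $V$. Hence $(\phi_0,\chi_0)$ belongs to the complex vector space
\[
\mathcal{W}=\{(\phi,\chi)\text{ analytic on }I_*:\ \mu\phi^{(k)}-\chi^{(k)}\in V\text{ for all }k\ge0\},
\]
which is closed under differentiation. The map $(\phi,\chi)\mapsto(\mu\phi-\chi,\ \mu\phi'-\chi')$ from $\mathcal{W}$ to $V^2$ is injective, since
\[
(\mu\phi-\chi)'-(\mu\phi'-\chi')=\mu'\phi .
\]
So $\mathcal{W}$ is finite-dimensional. If differentiation were nilpotent on $\mathcal{W}$, then $\phi_0,\chi_0$ would be polynomials and $\mu=\chi_0/\phi_0$ would be rational. Therefore differentiation has an eigenvalue $\lambda\neq0$, with an eigenvector $e^{\lambda t}(\alpha_1,-\alpha_0)$. Then $(\alpha_1\mu+\alpha_0)e^{\lambda t}\in V$. This is (\ref{typeII}) on $I_*$, and it extends to $\Tsc$ by analyticity.
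\end{proof}

\section{Proof of the lower bounds in Theorems \ref{thm:1} and \ref{thm:2}}\label{app:lower}

Call a density \emph{interior} if its essential infimum exceeds $1/L$ and its essential supremum is below $L$. Say that $Q\in\Qsc$ \emph{fits} $\eta\in\R^J$ within $\epsilon$ if $|\E_Q(w_jg_j)/\E_Q(w_j)-\eta_j|\le\epsilon$ for all $j$, with $w_j,g_j$ evaluated at $\eta_{<j}$. Define
\[
(T_{\beta,r}f)(u,v)=\int_0^1f(a)\{u(a)\mu(\beta a+r)+v(a)\}\,da .
\]
For a density $f$, this is the mean of $u(A)Y+v(A)$ under $Q_{\beta,r,f}$. We use two elementary facts.
\begin{itemize}
\item[(F1)] If $|dQ^\dag/dQ-1|\le\epsilon/4\le1/4$, then any weighted mean of a response in $[-1,1]$ differs under $Q$ and $Q^\dag$ by at most $2(\epsilon/4)/(3/4)<\epsilon$.
\item[(F2)] Let $S_\theta$ be a norm-continuous family of bounded operators between Banach spaces, with $S_{\theta_0}$ onto. Given $f$, the equation $S_\theta f^\dag=S_{\theta_0}f$ is solvable for $\theta$ near $\theta_0$, with $f^\dag\to f$ as $\theta\to\theta_0$. This follows from the open mapping theorem by successive approximation.
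\end{itemize}

The next lemma uses random labels on a fine partition, a standard device; see Robins and Ritov (1997) and Balakrishnan et al.\ (2023).

\begin{lemma}\label{lem:mix}
Suppose that a finite mixture of laws in $\Qsc$ with slope $\beta$ equals a finite mixture of laws in $\Qsc$ with slope $\beta^\dag$. If all components of both mixtures fit the same $\eta$ within $\epsilon$, then $\risk(\Gsc;n,\epsilon)\ge|\beta-\beta^\dag|/2$ for all $n$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $[0,1]^p$, cut into $N$ cells of equal volume. For either mixture, assign a component to each cell independently, using the mixing probabilities. Take it as the law of $(Y,A)$ given $X$ in that cell. Every resulting distribution satisfies Assumption REG, and the constant output $\widehat\eta\equiv\eta$ satisfies Assumption ML. With probability at least $1-n^2/N$ the $X_i$ fall in distinct cells. On that event the two prior-averaged laws of the sample coincide. The two Bayes risks therefore sum to at least $(1-n^2/N)|\beta-\beta^\dag|$. Let $N\to\infty$.
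\end{proof}

Below, $\mu_i(a)=\mu(\beta a+r_i)$ and $\mu_i^\dag(a)=\mu(\beta^\dag a+r_i)$. The following lemma hides a change of slope by moving mass between two components.

\begin{lemma}\label{lem:two}
Let $\beta$ be interior to $\Bsc$ and let $f_1,f_2$ be interior densities. There is $c_0>0$ such that the following holds for all $r_1\ne r_2$ in $\Rsc$ and $0<\epsilon\le1$. The equal mixture of $Q_i=Q_{\beta,r_i,f_i}$, $i=1,2$, is also a mixture of two laws $Q_i^\dag\in\Qsc$ with slope $\beta^\dag=\beta+c_0\epsilon|r_1-r_2|$, and $|dQ_i^\dag/dQ_i-1|\le\epsilon/16$.
\end{lemma}

\begin{proof}
Put $s=\{f_1(\mu_1-\mu_1^\dag)+f_2(\mu_2-\mu_2^\dag)\}/(\mu_1^\dag-\mu_2^\dag)$. Then
\[
(f_1+s)\mu_1^\dag+(f_2-s)\mu_2^\dag=f_1\mu_1+f_2\mu_2 .
\]
Also $\|s\|_\infty\le Cc_0\epsilon$, because $|\mu_1^\dag-\mu_2^\dag|\ge c|r_1-r_2|$. Normalize $f_1+s$ and $f_2-s$ to densities, and use half their integrals as mixing probabilities. The functions $f_i$, $\mu_i$ and $1-\mu_i$ are bounded away from zero, so all claims hold for small $c_0$.
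\end{proof}

Next we show that for a non-rational link, the values returned by a plan need not determine $(\beta,r)$, even locally.

\begin{lemma}\label{lem:match}
Let $\mu$ be non-rational. For any plan there are $\eta\in\R^J$, a finite-dimensional $U\subset L^\infty$ containing $1$, a linear functional $\Lambda$ on $U^2$, a nonempty open interval $\Nsc\subset\Bsc$, and $\rho>0$ with $(-\rho,\rho)\subset\Rsc$, such that:
\begin{itemize}
\item[(i)] every $Q_{\beta,r,f}\in\Qsc$ with $T_{\beta,r}f=\Lambda$ on $U^2$ fits $\eta$ exactly;
\item[(ii)] for all $\beta\in\Nsc$ and $|r|<\rho$, some interior density $f$ has $T_{\beta,r}f=\Lambda$ on $U^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We add the regressions one at a time. At the start, (ii) holds with $U=\{0\}$, $f\equiv1$, $\Nsc$ the interior of $\Bsc$, and small $\rho$. Suppose $\eta_{<j}$ has been chosen. Enlarge $U$ by $1$ and by the functions $w_j(y,\cdot;\eta_{<j})$ and $(w_jg_j)(y,\cdot;\eta_{<j})$, $y=0,1$.

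Apply Lemma \ref{lem:poly} with $F=(\mu,1)$. Since $\mu$ is not rational, there is $b\in\Nsc$ for which $u(a)\mu(ba)+v(a)=0$ has no nonzero solution in $U^2$. Equivalently, $T_{b,0}$ maps $L^\infty$ onto the dual of $U^2$.

Take the density $f$ supplied at $(b,0)$ by the previous stage. Extend $\Lambda$ to the enlarged space as $T_{b,0}f$. The extension determines $\E_Q(w_jg_j)$ and $\E_Q(w_j)$, and we let $\eta_j$ be their ratio. This gives (i) for the first $j$ regressions. By (F2), $T_{\beta,r}f^\dag=\Lambda$ has a solution close to $f$ for all $(\beta,r)$ near $(b,0)$. It integrates to one because $1\in U$. Shrinking $\Nsc$ and $\rho$ gives (ii).
\end{proof}

With more than two components, a change of slope can be hidden without altering the regression targets at all.

\begin{lemma}\label{lem:many}
Let $W\subset(L^\infty)^2$ be a finite-dimensional subspace, let $\beta$ be interior to $\Bsc$, and let $0=r_1,r_2,\ldots,r_m$ be distinct points of $\Rsc$, with $m\ge3$. Suppose that the only pairs $(u_i,v_i)\in W$, $2\le i\le m$, for which $(u_i\mu_i+v_i)/(\mu_i-\mu_1)$ does not depend on $i$ are all zero. Given $f_1,\ldots,f_m\in L^\infty$, for $\beta^\dag$ near $\beta$ there are $f_i^\dag$, tending to $f_i$ in $L^\infty$ as $\beta^\dag\to\beta$, with
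\[
\sum_if_i^\dag=\sum_if_i,\qquad \sum_if_i^\dag\mu_i^\dag=\sum_if_i\mu_i,\qquad
T_{\beta^\dag,r_i}f_i^\dag=T_{\beta,r_i}f_i\ \text{ on }W\quad(1\le i\le m).
\]
\end{lemma}

\begin{proof}
The last condition for $i=1$ follows from the others by summation. By (F2) it suffices to show that
\[
(s_1,\ldots,s_m)\mapsto\Big(\sum_is_i,\ \sum_is_i\mu_i,\ (T_{\beta,r_i}s_i)_{i\ge2}\Big)\in(L^\infty)^2\times(W^*)^{m-1}
\]
is onto. The first two components are jointly onto, because $|\mu_2-\mu_1|$ is bounded away from zero. If the third were not onto when restricted to their kernel, there would be $(u_i,v_i)\in W$, not all zero, with $\sum_{i\ge2}\int s_i(u_i\mu_i+v_i)=0$ on that kernel. For distinct $i,k\ge2$ and $\phi\in L^\infty$, the kernel contains
\[
s_i=\phi/(\mu_i-\mu_1),\qquad s_k=-\phi/(\mu_k-\mu_1),\qquad s_1=-s_i-s_k,
\]
with the other entries zero. Since $\phi$ is arbitrary, the ratios $(u_i\mu_i+v_i)/(\mu_i-\mu_1)$ all agree. This contradicts the hypothesis.
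\end{proof}

\paragraph{The bound $n^{-1/2}+\epsilon^2$.}
Fix an interior $\beta$, and let the learner answer every task with its value under $Q_1=Q_{\beta,0,1}$. Every procedure, adaptive or not, is then a function of the sample alone. By (F1), these answers are $\epsilon$-accurate whenever $|dQ_x/dQ_1-1|\le\epsilon/4$ for all $x$.

Apply Lemma \ref{lem:two} with $f_1=f_2=1$, $r_1=0$ and $r_2=c_1\epsilon$, where $c_1$ is so small that $|dQ_2/dQ_1-1|\le\epsilon/16$. All four laws then have likelihood ratio within $\epsilon/4$ of one relative to $Q_1$. The proof of Lemma \ref{lem:mix} gives risk at least $c_0c_1\epsilon^2/2$.

Next compare $Q_x\equiv Q_1$ with $Q_x\equiv Q_{\beta+c_2n^{-1/2},0,1}$. For small $c_2$ their likelihood ratio is within $n^{-1/2}/4\le\epsilon/4$ of one. The Kullback--Leibler divergence between the two sample laws is then at most $1/16$. Le Cam's two-point bound gives risk at least $cn^{-1/2}$.

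\paragraph{Type II.}
Take $\beta\in\Nsc$, $r_1=0$, $r_2=\rho/2$ and the corresponding densities from Lemma \ref{lem:match}. Both laws fit $\eta$ exactly. By (F1), the laws $Q_i^\dag$ of Lemma \ref{lem:two} fit $\eta$ within $\epsilon$. Lemma \ref{lem:mix} gives $\risk(\Gsc;n,\epsilon)\ge c_0\rho\epsilon/4$.

\paragraph{Type III.}
Take $\eta,U,\Lambda,\Nsc,\rho$ from Lemma \ref{lem:match}. By Lemma \ref{lem:fe} with $D=D(U)$, there is a set $S=\{r_2,\ldots,r_m\}\subset(-\rho,\rho)\setminus\{0\}$ on which the functions (\ref{ratio}) agree only if all the polynomials vanish. Necessarily $m\ge3$.

Equality of these functions is a linear system $F(x)(u_r,v_r)_{r\in S}=0$. The matrix $F$ is analytic on the open interval $\{x\in\Tsc:x+S\subset\Tsc\}$, which contains $0$ and $\Bsc$. Lemma \ref{lem:poly} therefore gives $\beta\in\Nsc$ at which the hypothesis of Lemma \ref{lem:many} holds with $W=U^2$ and $r_1=0$.

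Choose interior densities $f_i$ with $T_{\beta,r_i}f_i=\Lambda$, and apply Lemma \ref{lem:many} with a fixed $\beta^\dag\ne\beta$ close to $\beta$. The $f_i^\dag$ integrate to one because $1\in U$, and they are interior. The equal mixtures of the $Q_{\beta,r_i,f_i}$ and of the $Q_{\beta^\dag,r_i,f_i^\dag}$ coincide, and all components fit $\eta$ exactly. Lemma \ref{lem:mix} gives $\risk(\Gsc;n,0)\ge|\beta-\beta^\dag|/2$ for all $n$. \qed

\section{Proof of the upper bounds in Theorems \ref{thm:1} and \ref{thm:2}}\label{app:upper}

Write $\vartheta(x)=(\beta_0,r_0(x))\trans$ and $\Delta(x)=|\eta(\bar Q_x)-\eta(Q_x)|$. By construction $\Delta(x)\le2|\widehat\eta(x)-\eta(Q_x)|+\epsilon$. So $\Delta$ is bounded and $\|\Delta\|_{P,2}\le C\epsilon$. We often suppress $x$.

For any function $\nu$ with $c\le\nu\le C$,
\begin{equation}
\big|\E_{Q}[\nu(A)\{Y-\mu(\bar\beta A+\bar r)\}(A,1)\trans]\big|\ge c|\vartheta-\bar\vartheta|.
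\label{mono}
\end{equation}
Indeed, $\mu'$ and the density of $A$ are bounded below. So the inner product of the vector on the left with $\vartheta-\bar\vartheta$ is at least $c\int_0^1\{(\beta_0-\bar\beta)a+r_0-\bar r\}^2da$.

\paragraph{Type I.}
The entries of $\psi_{\bar\vartheta}$ and of its derivative in $\vartheta$ are bounded linear combinations of the responses of the plan. Since $\E_{\bar Q}\psi_{\bar\vartheta}=0$, we have $|\E_Q\psi_{\bar\vartheta}|\le C\Delta$. Then (\ref{mono}) with $\nu(a)=M(\bar\beta a+\bar r)$ gives $|\vartheta-\bar\vartheta|\le C\Delta$. Moreover,
\[
\Sigma=\E_{\bar Q}\{(M\mu')(\bar\beta A+\bar r)\,(A,1)\trans(A,1)\}
\]
is uniformly positive definite, and $\E_Q\partial_\vartheta\psi_{\bar\vartheta}=-\Sigma+O(\Delta)$. A Taylor expansion gives
\[
0=\E_Q\psi_\vartheta=\E_Q\psi_{\bar\vartheta}-\Sigma(\vartheta-\bar\vartheta)+O(\Delta^2).
\]
Hence $\widehat\beta_{\rm I}$ is an average of bounded independent terms with bias $O(\E\Delta^2)=O(\epsilon^2)$.

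\paragraph{Type II: the instrument.}
Let $\Phi^+=(A^k,YA^k)_{0\le k\le d+1}$, and let $\varphi_\vartheta(a)$ be its conditional mean given $A=a$. The entries of $\varphi_\vartheta$ are linearly independent, because $\mu$ is not rational and $\beta\ne0$. By compactness, $\int(z\trans\varphi_\vartheta)^2\ge c_1>0$ for all real unit vectors $z$ and all $\vartheta\in\Bsc\times\Rsc$.

The functions $z\trans\varphi_\vartheta$ are uniformly bounded and Lipschitz. For a fixed large $K_0$, their Bernstein polynomials $b_{z,\vartheta}$ of degree $K_0$ therefore have bounded coefficients and satisfy $\int fb_{z,\vartheta}\,z\trans\varphi_\vartheta\ge c_1/(2L)$ for every admissible $f$. It follows that $|\E_Q\{\Xi(\Phi^+)\trans\}z|\ge c$, uniformly over $Q\in\Qsc$.

Consequently $H(Q)$ has a uniformly bounded left inverse. Also, $\E_Q\{\omega(A)\Phi^+\}$ can be given any bounded value by a polynomial $\omega$ of degree at most $K_0$ with bounded coefficients. In $A\gamma(\bar\vartheta)\trans\Phi$, the coefficient of $A^{d+1}$ or of $YA^{d+1}$ is a fixed nonzero multiple of $e^{-\lambda\bar r}\bar\beta^d$, so it is bounded away from zero. Thus (\ref{instr}) has a solution with uniformly bounded coefficients.

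\paragraph{Type II: a crude estimate.}
For any $\delta>0$ there is $K\ge K_0+d+1$ such that
\begin{equation}
|\bar\vartheta(x)-\vartheta(x)|\le\delta+C\Delta(x)^2 .
\label{crude}
\end{equation}
To see this, use (\ref{mono}) with $\nu=1$. Replace $\mu(\bar\beta a+\bar r)$ by its Bernstein polynomial of degree $K-1$, with uniform error at most $\delta_1$, and then replace $Q$ by $\bar Q$. This gives $c|\vartheta-\bar\vartheta|\le4\delta_1+C\Delta$, with $c$ independent of $K$. For large $K$ we obtain $|\vartheta-\bar\vartheta|\le\delta/2+C\Delta$, which implies (\ref{crude}) with a larger $C$. This step holds for every link.

\paragraph{Type II: the criterion.}
Let $\Gamma(b)=\E\{\omega_X(A)Ze^{\lambda bA}\}$ and $\gamma_x=\gamma(\vartheta(x))$. By (\ref{cmr}),
\[
\Gamma(b)=\E\{\omega_X(A)e^{\lambda(b-\beta_0)A}\gamma_X\trans\Phi\}.
\]
By (\ref{instr}), $|\E\{\omega_X(A)\Phi\mid X\}|\le C\Delta(X)$, so $|\Gamma(\beta_0)|\le C\epsilon$. Expanding the exponential and using (\ref{instr}) and (\ref{crude}), we get for $b\in\Bsc$
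\[
|\Gamma(b)-\Gamma(\beta_0)-(b-\beta_0)|\le\{C_0(\delta+|b-\beta_0|)+C\epsilon\}\,|b-\beta_0| .
\]
Here $C_0$ depends on the bounds for $\omega_x$, $\gamma$ and the derivative of $\gamma$, but not on $\delta$ or $K$. Choose $\delta=1/(20C_0)$, and then $K$ as in (\ref{crude}). We may assume $C\epsilon\le1/4$, since otherwise the risk bounds follow from boundedness of $\Bsc$. Then $|\Gamma(b)-\Gamma(\beta_0)|\ge|b-\beta_0|/2$ whenever $|b-\beta_0|\le4\delta$.

Let $\Gamma_n$ be the empirical version of $\Gamma$, and set
\[
\xi=\sup_{b\in\Bsc}|\Gamma_n(b)-\Gamma(b)|+|\kappa-\Gamma(\beta_0)|+(|\Pn\bar\beta(X)-\beta_0|-\delta)_+ .
\]
The criterion (\ref{crit}) is at most $\xi$ at $\beta_0$. At any $b$ it is at least $|b-\beta_0|/2-\xi$: use its first term if $|b-\beta_0|\le4\delta$, and its second term otherwise. Every minimizer is therefore within $4\xi$ of $\beta_0$.

The first term of $\xi$ has mean $O(n^{-1/2})$, since the supremum is at most the value at $\beta_0$ plus $\int_\Bsc|\Gamma_n'-\Gamma'|$. The third term has mean $O(\epsilon^2)$ by (\ref{crude}). So the mean error of the minimizer is at most
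\begin{equation}
C(n^{-1/2}+\epsilon^2)+4\,\E|\kappa-\Gamma(\beta_0)| .
\label{master}
\end{equation}
With $\kappa=0$ this is $O(\epsilon)$, which proves the bound for $\widehat\beta_{\rm II}$.

\paragraph{Type II: the refit.}
Condition on the first half. By (\ref{cmr}), the target of $\widehat\zeta(x)$ is $H(Q_x)\gamma_x+O(|\widetilde\beta-\beta_0|)$. Also $H(Q_x)=H(\bar Q_x)+O(\Delta(x))$. Hence $\|\widehat\gamma(X)-\gamma_X\|_{P,2}\le C(\epsilon+|\widetilde\beta-\beta_0|)$. The correction $\kappa$ is an average of bounded independent terms. By the Cauchy--Schwarz inequality, its conditional bias for $\Gamma(\beta_0)$ is
\[
\big|\E[\{\widehat\gamma(X)-\gamma_X\}\trans\,\E\{\omega_X(A)\Phi\mid X\}]\big|\le C\epsilon(\epsilon+|\widetilde\beta-\beta_0|).
\]
Since $\E|\widetilde\beta-\beta_0|\le C\epsilon$, the bound (\ref{master}) is $O(n^{-1/2}+\epsilon^2)$. \qed

\section{Proof of Theorem \ref{thm:3}}\label{app:logit}

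Let $k(X)=\mathbb{P}(Y=0\mid X)$. Let $\E_0$ and ${\rm Cov}_0$ be conditional on $X$ and $Y=0$. The model gives $\E\{Y\phi(A)\mid X\}=ke^{r_0}\E_0\{e^{\beta_0A}\phi(A)\}$ for bounded $\phi$. For any function $\pi$ with $0\le\pi\le\max\expit(\Rsc)$, it follows that
\begin{align*}
\E h(b,\pi,\widehat m)={}&\E\big[k(1-\pi)e^{r_0}\,{\rm Cov}_0\{e^{(\beta_0-b)A},A\}\big]\\
&+\E\big[k(m_0-\widehat m)\{(1-\pi)e^{r_0}\E_0e^{(\beta_0-b)A}-\pi\}\big].
\end{align*}
The covariance has the sign of $\beta_0-b$ and absolute value at least $c|b-\beta_0|$. Since $(1-\pi)e^{r_0}-\pi=(\pi_0-\pi)/(1-\pi_0)$, the second term is at most $C\epsilon(|b-\beta_0|+\|\pi-\pi_0\|_{P,2})$ in absolute value. We may again assume that $\epsilon$ is small. Bounding the empirical error uniformly in $b$ as in Appendix \ref{app:upper}, a minimizer of $|\Pn h(b,\pi,\widehat m)|$ has mean error at most $C(n^{-1/2}+\epsilon\|\pi-\pi_0\|_{P,2})$.

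Taking $\pi=0$ gives $\E|\widetilde\beta-\beta_0|\le C(n^{-1/2}+\epsilon)$. The target in step 3 has odds $e^{r_0}\E_0e^{(\beta_0-\widetilde\beta)A}$, so $\|\widehat\pi-\pi_0\|_{P,2}\le C(\epsilon+|\widetilde\beta-\beta_0|)$. Taking $\pi=\widehat\pi$, conditionally on the first half, proves the risk bound.

Now let $\epsilon=o(n^{-1/4})$. Given the first half, $h(\beta_0,\widehat\pi,\widehat m)-h(\beta_0,\pi_0,m_0)$ has mean $o_{\mathbb P}(n^{-1/2})$ and variance $o_{\mathbb P}(1)$. Its average over the second half is thus $o_{\mathbb P}(n^{-1/2})$. Uniformly on shrinking neighborhoods of $\beta_0$, the derivative of $b\mapsto\Pn h(b,\widehat\pi,\widehat m)$ converges in probability to $-I_0$, where $I_0=\E\{k\pi_0{\rm Cov}_0(A,A)\}>0$. So this function has a root in $\Bsc$ with probability tending to one. The minimizer is then a root, and it is consistent by the risk bound. By the mean value theorem it equals
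\[
\beta_0+I_0^{-1}\Pn h(\beta_0,\pi_0,m_0)+o_{\mathbb P}(n^{-1/2}).
\]
Average the two halves and apply the central limit theorem. \qed

\section{Proofs of Corollary \ref{cor:1} and Proposition \ref{prop:1}}\label{app:links}

\begin{proof}[Proof of Corollary \ref{cor:1}]
A distribution function is not rational, since its limits at $\pm\infty$ are finite and different. Suppose that (\ref{typeII}) holds. By analyticity,
\begin{equation}
\mu(t)\{\alpha_1e^{\lambda t}-q_1(t)\}=q_0(t)-\alpha_0e^{\lambda t}\qquad(t\in\R).
\label{solved}
\end{equation}
The factor in braces is not identically zero, for otherwise $\alpha_1=\alpha_0=0$. Let it be nonzero at $t_0$. If $\lambda$ were purely imaginary, $\mu$ would agree with a rational function at all but finitely many points of $t_0+2\pi\mathbb{Z}/|\lambda|$. This again contradicts the two limits. So, using the symmetry of $\mu$, we may assume ${\rm Re}\,\lambda>0$.

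Letting $t\to\infty$ in (\ref{typeII}) shows that $\alpha_0=-\alpha_1\neq0$ and that $1-\mu(t)$ decays exponentially. By symmetry $\mu(t)$ decays exponentially as $t\to-\infty$, which forces $q_0=0$. Thus $(1-\mu)/\mu=q(t)e^{-\lambda t}$ with $q=q_1/\alpha_0$. Symmetry gives $q(t)q(-t)=1$, so $q\equiv q(0)=1$ and $\lambda$ is real.

For $\mu(t)=1-\exp(-e^t)$, equation (\ref{solved}) would make $\exp(-e^t)$ a ratio of entire functions of exponential type. Such a ratio has finite order, while $\exp(-e^t)$ has infinite order.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1}]
For $\eta\in\R$, write $w_1(y,a)\{g_1(y,a)-\eta\}=u_\eta(a)y+v_\eta(a)$. If $(u_\eta,v_\eta)=0$ for some $\eta$, all laws in $\Qsc$ have the same target. Lemma \ref{lem:two} with $\epsilon=1$ and Lemma \ref{lem:mix} then contradict the hypothesis. So $(u_\eta,v_\eta)\ne0$ for all $\eta$. In particular $w_1\neq0$, and $Q_{\beta,r,f}$ has target $\eta$ exactly when $(T_{\beta,r}f)(u_\eta,v_\eta)=0$.

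Let $\tau(\beta,r)$ be the target under $Q_{\beta,r,1}$, a continuous function. Suppose that $u_\eta(a)\mu(\beta a+r)+v_\eta(a)$ vanished at $\eta=\tau(\beta,r)$ for every interior $(\beta,r)$. Then $\eta$ would determine $\mu(\beta a+r)$ on a set of positive measure, and hence $(\beta,r)$. But no continuous real function on an open rectangle is injective. So there is an interior point, which after a shift we take as $(\beta,0)$, where $z(a)=u(a)\mu(\beta a)+v(a)$ is nonzero in $L^\infty$. Here $(u,v)=(u_\eta,v_\eta)$ and $\eta=\tau(\beta,0)$.

By (F2), for every small $r$ there is $f_r$ close to $1$ with $(T_{\beta,r}f_r)(u,v)=0$. For small $r\ne0$, define the nonzero function
\[
\varphi_r(a)=\frac{u(a)\mu(\beta a+r)+v(a)}{\mu(\beta a+r)-\mu(\beta a)}=u(a)+\frac{z(a)}{\mu(\beta a+r)-\mu(\beta a)} .
\]
If two of these were linearly independent, Lemma \ref{lem:many} would apply with $m=3$ and $W$ the span of $(u,v)$. Normalizing the components and adjusting the mixing probabilities would give two equal mixtures with different slopes, all of whose components have target $\eta$. Lemma \ref{lem:mix} would then contradict the hypothesis. Hence $\varphi_r=\theta(r)\varphi$ for scalars $\theta(r)$ and a fixed function $\varphi$.

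There is a set $E$ of positive measure on which $z\ne0$ and these identities hold for all small rational $r\neq0$. For $a\in E$, the quantity $1/\{\mu(\beta a+r)-\mu(\beta a)\}$ is a nonconstant affine function of $\theta(r)$. So for $a,a'\in E$, the maps $r\mapsto\mu(\beta a+r)$ and $r\mapsto\mu(\beta a'+r)$ differ by a M\"obius transformation, first at rational $r$ and then by continuity. The Schwarzian derivative of $\mu$ is therefore constant on $\beta E$. Since $\beta\neq0$ and $\mu$ is analytic, it is constant on $\Tsc$. Thus $\mu$ is a M\"obius transform of $t$ or of some $e^{\lambda t}$. In either case $\mu'$ is a polynomial in $\mu$ of degree at most two.
\end{proof}

\end{document}
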